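# THE INCLUSION PROBLEM FOR TEAMS LEARNING FROM MULTIPLE SOURCES OF INACCURATE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baliga, Jain and Sharma studied identification in the limit of computable functions from $k$ texts, at least $j>k/2$ of which are noisy, incomplete or imperfect within a given bound. They asked how such criteria compare with learning from one inaccurate text, and obtained partial answers, mainly for two acceptable texts out of three. They proposed the corresponding study of teams as a further problem.

The present paper solves the inclusion problem for all finite values of the parameters, for all three kinds of inaccuracy, and for teams of every size. The two criteria being compared may differ in every parameter and in the kind of inaccuracy. An inclusion fails exactly when the first player wins a certain combinatorial game, and the winner can be computed.

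When the simulating team is allowed twice as many errors, and in particular for exact identification, the least size of that team is a packing number. For all sufficiently large inaccuracy bounds, replacing one source by $k$ sources, $j$ of them acceptable, raises the required team size from $n$ to exactly $\lfloor nk/j\rfloor$. Finally, one family of noninclusions is shown to be equivalent to the existence of Hadamard matrices.

**Key words.** inductive inference, inaccurate data, multiple sources, team learning, inclusion problem, games.

**AMS subject classifications.** 68Q32, 03D80, 05B20

## 1. Introduction.

A learner in Gold's model [10] reads the graph of a computable function and conjectures programs for it. It succeeds if its conjectures settle on a correct program. The model is often read as an account of a scientist who must explain the outcomes of experiments. On that reading, it matters that outcomes can be misreported or lost. Such inaccuracies were studied by Schäfer-Richter [16], Osherson, Stob and Weinstein [14], and Fulk and Jain [9].

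Baliga, Jain and Sharma [2] observed that a scientist also depends on several laboratories, some of which may be wholly unreliable. Their central question was when learning from one inaccurate source can be replaced by learning from several, and at what cost in errors. They settled some cases and found the general question combinatorially hard. In closing, they proposed a model of a scientific community: a team of learners receives multiple inaccurate texts, and succeeds if one member does.

We treat both problems together. We give an algorithm that decides whether one criterion of this form is included in another, whatever the team sizes, numbers of sources, kinds of inaccuracy and finite bounds. We also show that teams behave differently from individuals. For exact identification, an individual loses nothing as long as a majority of the sources are acceptable [2]. A team of $n$ has this guarantee only when the acceptable fraction exceeds $n/(n+1)$.

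For accurate data, tradeoffs between team size and errors were studied by Smith [17] and Daley [6]. Finite games were used to analyze inclusion problems by Kummer and Stephan [11], for parallel learning, and by Ambainis et al. [1], for teams of finite learners. We follow this general approach with a different game. Recent work on list identification [5] and on generation from contaminated data [13] concerns countable collections of languages, and does not compare the effective criteria considered here.

Sections 2 and 3 contain notation and preliminaries. Section 4 defines the team criteria and discusses the results informally. Section 5 gives the results and their proofs.

## 2. Notation.

Unexplained recursion-theoretic notions are from [15]. $N$ is the set of natural numbers, and $\varphi$ is an acceptable programming system. We fix a pairing function with $\langle y,z\rangle\ge z$. Steps are counted so that an output produced within $z$ steps is smaller than $z$. The Turing jump of $T$ is $T'$.

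In a pair $(x,y)$, we call $x$ the *argument* and $y$ the *value*. Partial functions are identified with their graphs. For a set $S$ of pairs and $V\subseteq N$, let $S|V=S\cap(V\times N)$ and $\overline V=N-V$. The number of *errors* of a partial function $p$ for $h:V\to N$ is $\mathrm{card}(h-p)$. Thus $e$ is a *$b$-error program* for $f$ if $\mathrm{card}(f-\varphi_e)\le b$.

Operations and inclusions on tuples of sets are componentwise. A single set that is combined or compared with a tuple is applied to every component.

## 3. Preliminaries.

We state the definitions of [2] in a form that also applies to finite functions.

**Definition 3.1.** A *data model* is an expression $A=\mathbf{Mul}^j_kX^a$, where $X\in\{\mathbf N,\mathbf{In},\mathbf{Im}\}$, $a\in N$ and $k/2<j\le k$. If $j=k=1$, we write $X^a$.

Let $h:V\to N$. A set $S\subseteq V\times N$ is *good* for $h$ if $\mathrm{card}(S\,\Delta\,h)\le a$ and, in addition, $h\subseteq S$ when $X=\mathbf N$ and $S\subseteq h$ when $X=\mathbf{In}$. A $k$-tuple of sets *fits* $h$ if at least $j$ of its components are good for $h$.

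The three choices of $X$ give noisy, incomplete and imperfect data. Goodness is preserved by restricting $S$ and $h$ to fewer arguments, by deleting from $S$ pairs outside $h$, and by adjoining arguments on which $S$ and $h$ coincide.

A *text* is an infinite sequence of pairs, and its *content* is the set of those pairs. A tuple of texts fits $f$ if the tuple of contents does. A *learning machine* computes a total map from tuples of finite sequences to programs. It *converges to $e$* on a tuple of texts if it outputs $e$ on all sufficiently long initial segments. By truncating to the shortest component, we may consider only segments whose components have equal length.

## 4. Teams with Multiple Inaccurate Texts.

All members of a team read the same texts. Which member succeeds may depend on those texts.

**Definition 4.1.** A class $\mathcal C$ of recursive functions is in $\mathbf{Team}_nA\mathbf{Ex}^b$ if there are $n$ learning machines such that, on every tuple of texts that fits some $f\in\mathcal C$ in the model $A$, at least one machine converges to a $b$-error program for $f$.

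For $n=1$ these are the criteria of [2] with finite bounds. From now on let
$$A=\mathbf{Mul}^j_kX^a,\qquad B=\mathbf{Mul}^{j'}_{k'}Y^c,\qquad n,m\ge1,\qquad b,d\in N.$$
The *inclusion problem* asks whether
$$\mathbf{Team}_nA\mathbf{Ex}^b\ \subseteq\ \mathbf{Team}_mB\mathbf{Ex}^d. \tag{I}$$

The central question of [2] is the case $n=m=k=1$, $X=Y$. There (I) is proved for $a=c$ and $b=d=0$. For $j'=2$ and $k'=3$, that paper gives several simulations and separations for noisy and incomplete texts, and one simulation for imperfect texts.

Theorem 5.5 characterizes (I) in general, and Corollary 5.6 shows that it is decidable. Theorem 5.12 replaces the game by a packing problem when $d\ge2b$. Theorem 5.13 solves that problem for the passage from one source to many. Theorem 5.15 shows that evaluating the general answer includes deciding the existence of Hadamard matrices.

Two difficulties shape the proof. First, missing data cannot be located once and for all, and a false value in an imperfect text need not conflict with anything. The set of doubtful arguments therefore has to grow during the game. Second, a wrong value produced by one program may occur as noise in another text, on which the team produces another wrong value, and so on. A simulation can follow such a chain only to finite depth, whereas our diagonalization needs a finite set of values that is closed under the process. Section 5.3 shows that a computable depth suffices.

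## 5. Results.

### 5.1. The Inclusion Game.

The players are Adversary, who represents the team on the left of (I), and Learner, who represents the team on the right. A *pattern on $V$* is a $k$-tuple of finite subsets of $V\times N$. For patterns, fitting always refers to $A$.

**Definition 5.1.** A *position* $P$ of length $t$ consists of:

1. finite *windows* $V_1\subseteq\dots\subseteq V_t$ and *candidates* $h_u:V_u\to N$, for $u\le t$;
2. a *background* $\beta$, which is a partial function on $V_t-V_1$;
3. *data* $I$, a $k'$-tuple of finite subsets of $V_t\times N$, such that $I|\overline{V_1}\subseteq\beta$ and each $I|V_u$ fits $h_u$ in the model $B$;
4. a finite list of *pledges* $(u,J,p)$, where $u\le t$ is the *date*, $J$ is a pattern on $V_u$, and $p$ is a partial function on $V_t$ with $p|\overline{V_u}\subseteq\beta$.

The pledge $(u,J,p)$ *covers* a pattern $K$ on $V_t$ if $K|V_u=J$ and $K|\overline{V_u}\subseteq\beta$. It is required that no pattern be covered by more than $n$ pledges.

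Intuitively, a pledge says that one of the $n$ machines has settled on $p$ for all inputs that the pledge covers.

Let $\mathrm{pool}(P)$ be the set of all pairs occurring in the candidates, background, data and pledges. For $u\le t$, the position $P_u$ is obtained by dropping later windows, candidates and pledges, and restricting everything to $V_u$. We say that $P$ *extends* $P_u$. Put $\mathrm{pool}(P_0)=\emptyset$.

**Definition 5.2.** Let $P$ have length $t$, and let $D,D'\subseteq V_t\times N$ be finite. We say that $D$ is *served within* $D'$ if every pattern $K\subseteq D$ that fits $h_t$ is covered by a pledge $(u,J,p)$ with $\mathrm{card}(h_t-p)\le b$ and $p\subseteq D'$.

(a) $P$ is *closed* if $\mathrm{pool}(P)$ is served within itself.

(b) $P$ is *$L$-deep* if there are finite sets $D^0\subseteq\dots\subseteq D^L\subseteq V_t\times N$ such that $D^0$ includes $\beta$, $h_t$, $I$ and $\mathrm{pool}(P_{t-1})$, and $D^i$ is served within $D^{i+1}$ for every $i<L$.

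**Definition 5.3.** A *reply* to $P_v$ is a partial function $q_v\subseteq\mathrm{pool}(P_v)$. In a position $P$ of length $t>v$ extending $P_v$, its *continuation* is
$$\tilde q_v=q_v\ \cup\ \bigcup\{\,p|\overline{V_v} : (u,J,p)\text{ is a pledge of }P,\ u\le v\,\}.$$
This is a partial function, since the added pairs lie in $\beta$. The position $P$ *escapes* $q_v$ if $\mathrm{card}(h_t-\tilde q_v)>d$.

In round $t=1,\dots,m+1$ of the game, Adversary plays a position of length $t$ that extends his previous position and escapes all previous replies. If $t\le m$, Learner replies to it. Adversary wins if he makes all $m+1$ moves. In the *closed game* all his positions must be closed. In the *$L$-deep game* they must all be $L$-deep.

A position has finitely many replies. Hence a winning strategy for Adversary can be given by a finite tree of positions.

As an example, take $A=\mathbf N^1$, $B=\mathbf{Mul}^2_3\mathbf N^1$ and $n=m=b=d=1$. Adversary starts with one argument, at which the three components of the data have values $\{2,3\}$, $\{1,3\}$ and $\{1,2\}$. His candidate has value $3$. To the patterns $\{3\},\{1,3\},\{2,3\}$ he pledges the values $3,1,2$, respectively. Learner's reply misses some $y\in\{1,2\}$. Adversary now adds one argument with accurate data, at which the old pledges are undefined, and changes the candidate's first value to $y$. The old pledge for $\{y,3\}$ has one error, and he pledges the new candidate for $\{y\}$ and $\{1,2\}$. The continuation of the reply has two errors, so Adversary wins the closed game. This agrees with [2, Corollary 5.5].

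In any position we write $\gamma=h_1\cup\beta$. All candidates stay close to $\gamma$.

**Lemma 5.4.** *In a position of length $t$, $\gamma$ is undefined at no more than $c$ arguments of $V_t$, and $\mathrm{card}(h_t-\gamma)\le2c$.*

*Proof.* Outside $V_1$, a component of $I$ that is good for $h_t$ lies in $\beta$. So $\beta$ omits at most $c$ pairs of $h_t|\overline{V_1}$. Since $j'>k'/2$, some component of $I|V_1$ is good for both $h_1$ and $h_t|V_1$. These two functions therefore differ at no more than $c$ arguments. □

We can now state the main result.

**Theorem 5.5.** *There is a number $s^*$, computable from $A,B,n,m,b,d$, such that the following are equivalent.*

1. *The inclusion* (I) *fails.*
2. *Adversary wins the $L$-deep game for every $L\ge1$.*
3. *Adversary wins the closed game using only arguments and values below $s^*$.*
4. *Adversary wins the closed game.*

**Corollary 5.6.** *The inclusion problem* (I) *is decidable, uniformly in all its parameters.*

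*Proof.* A pledge $(u,J,p)$ covers $J$, so the number of pledges in a position is at most $n$ times the number of patterns. Thus the game in (3) is finite and can be searched. □

The implication (3)⇒(4) is trivial. The next three subsections prove (1)⇒(2), (2)⇒(3) and (4)⇒(1).

### 5.2. When Simulation Is Possible.

It is convenient to describe teams by oracle procedures.

**Lemma 5.7.** *Suppose that, whenever a tuple $T$ of texts fits some $f\in\mathcal C$ in the model $A$, a fixed procedure with oracle $T'$ prints at most $n$ programs, among them a $b$-error program for $f$. The procedure need not halt. Then $\mathcal C\in\mathbf{Team}_nA\mathbf{Ex}^b$.*

*Proof.* On a segment of length $z$, machine $l$ runs the procedure for $z$ steps with the approximation to $T'$ obtained from that segment. It outputs the $l$th program printed, or $0$ if there is none. Every finite part of the true computation is eventually reproduced. □

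We also need a version for teams of the locking and stabilizing sequences of [3, 8].

Fix machines $\mathbf M_1,\dots,\mathbf M_n$ witnessing $\mathcal C\in\mathbf{Team}_nA\mathbf{Ex}^b$, and an effective numbering of the pairs $(\mu,\sigma)$, where $1\le\mu\le n$ and $\sigma$ is a segment. Let $K$ be a $k$-tuple of sets of pairs. A segment *lies in* $K$ if its contents are included in $K$. Call $(\mu,\sigma)$ *stable in* $K$ if $\sigma$ lies in $K$ and $\mathbf M_\mu$ is constant on the extensions of $\sigma$ that lie in $K$.

Let $\sigma_0$ be empty. Let $(\mu_l,\sigma_l)$ be the least stable pair, if there is one, with $\sigma_l\supseteq\sigma_{l-1}$ and $\mu_l\notin\{\mu_1,\dots,\mu_{l-1}\}$. Put $e_l(K)=\mathbf M_{\mu_l}(\sigma_l)$. Necessarily $l\le n$.

A tuple $F\subseteq K$ of finite sets *locks $(l,e)$ on $K$* if:

- $e_l(K)=e$, and $\sigma_l$ lies in $F$;
- whenever $(\mu,\sigma)$ precedes one of the first $l$ chosen pairs, $\sigma$ lies in $K$, and $(\mu,\sigma)$ is not stable in $K$, some extension witnessing this lies in $F$.

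If $e_l(K)=e$, such an $F$ exists. For $K$ r.e. in $T$, locking is r.e. in $T'$, uniformly in an index of $K$.

**Lemma 5.8.**

(a) *If $K$ has nonempty components and fits $f\in\mathcal C$, then some $e_l(K)$ is a $b$-error program for $f$.*

(b) *If $F$ locks $(l,e)$ on $K$, and $F\subseteq F_1\subseteq K_1\subseteq K$ with $F_1$ finite, then $F_1$ locks $(l,e)$ on $K_1$.*

*Proof.* (a) Let $\sigma_r$ be the last segment chosen. No unchosen machine is stable at an extension of $\sigma_r$. We can therefore extend $\sigma_r$ to texts with contents $K$ on which every unchosen machine changes its mind infinitely often. Some machine succeeds on these texts. It is one of the $\mathbf M_{\mu_l}$, and its limit is $e_l(K)$.

(b) The first $l$ chosen pairs remain stable in $K_1$. A pair that precedes one of them and is not stable in $K$ is not stable in $K_1$ either. So the same $l$ pairs are chosen, and the required witnesses lie in $F_1$. □

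*Proof of Theorem 5.5, (1)⇒(2).* Suppose that Adversary does not win the $L$-deep game. Let $\mathcal C$ be as above, and let $T$ fit $f\in\mathcal C$ in the model $B$. We give a procedure with oracle $T'$ that prints at most $m$ programs, one of them a $d$-error program for $f$. By Lemma 5.7, this proves (I).

*Discarding texts.* Search for $S\subseteq\{1,\dots,k'\}$ such that:

- $U=\bigcup_{i\in S}\mathrm{content}(T_i)$ becomes single-valued when finitely many pairs are removed;
- for each $i\notin S$, the content of $T_i$ differs in more than $2c$ pairs from at least $j'$ of the contents.

These conditions are r.e. in $T'$. They hold for the set of all $i$ such that $\mathrm{content}(T_i)\,\Delta\,f$ is finite. Any $S$ that is found contains all indices of good texts, and so $U\,\Delta\,f$ is finite. Let $I^*$ be the tuple of contents, with the components outside $S$ replaced by $\emptyset$. It still fits $f$.

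*Certified positions.* We use only windows that are initial segments of $N$. For a pattern $J$ on a window, form $J^+$ as follows. In each component, list in increasing order the arguments of the window that have no value. Skip the first $a$ of them. At each remaining $x$ where $\gamma$ is defined, insert $(x,\gamma(x))$.

This operation commutes with restriction to earlier windows and does not change good components. By Lemma 5.4, each component of $J^+$ lacks a value at no more than $a+c$ arguments of the window.

Suppose that each pledge $(u,J,p)$ in a position of length $t$ is assigned a *label* $l\le n$ and a program $e$. Let $\beta^*$ be the union of $U|\overline{V_1}$ and the sets $\varphi_e|\overline{V_u}$, over all pledges. The position is *certified* by this assignment if:

- (C1) $\beta^*$ is single-valued, $\beta=\beta^*|V_t$, $I=I^*|V_t$, and $p=\varphi_e|V_t$ for every pledge;
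- (C2) for every pledge, $J^+$ locks $(l,e)$ on $J^+\cup\beta^*|\overline{V_u}$;
- (C3) pledges that cover a common pattern have different labels.

Certification is r.e. in $T'$. A certified extension must keep the labels and programs of the old pledges.

*The procedure.* Call a sequence of completed rounds *safe* if Adversary has no winning strategy from there. The empty sequence is safe. Winning strategies are finite objects, so safety is co-r.e. If Adversary moves after a safe sequence, then this is not his $(m+1)$st move, and some reply restores safety.

The procedure repeatedly searches for a legal, certified move of Adversary in the $L$-deep game. When it finds one, of length $t$, it chooses a safe reply $q_t$ and prints a program. On $V_t$, this program computes $q_t$. Elsewhere it runs the programs of the present pledges in parallel and returns the first result, as in the operation **Unify** of [2]. Its restriction to any later window is $\tilde q_t$.

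At most $m$ programs are printed, so some search never ends. It remains to prove the following.

**Claim.** *If none of the $t\ge0$ programs printed so far is a $d$-error program for $f$, then the next search succeeds.*

Let $G^0=f\cup U\cup\beta^*\cup\mathrm{pool}(P_t)$, with the last two sets omitted if $t=0$. We define $G^0\subseteq\dots\subseteq G^L$, each consisting of $f$ and finitely many other pairs.

Given $G^i$, let $\mathcal K^i$ be the set of $k$-tuples $K\subseteq G^i$ that fit $f$ and in which each component lacks a value at no more than $a+c$ arguments. This set is closed, and hence compact, in the product topology on tuples of subsets of $G^i$.

For each $K\in\mathcal K^i$, use Lemma 5.8(a) to choose $F,l,e$ such that $F$ locks $(l,e)$ on $K$ and $e$ is a $b$-error program for $f$. The components of $K$ are cofinite in $G^i$. Thus $\{K_1:F\subseteq K_1\subseteq K\}$ is an open neighborhood of $K$. Select finitely many of these neighborhoods whose union includes $\mathcal K^i$. Let $G^{i+1}$ be the union of $G^i$ and the corresponding functions $\varphi_e$.

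Choose the new window $V$ so large that it contains:

- the old windows, and all arguments of the selected tuples $F$;
- all arguments at which $G^L$ or $U$ differs from $f$;
- $d+1$ errors of each program printed so far.

Take the candidate $f|V$, and extend the data, background and old pledges as prescribed by (C1). Put $D^i=G^i|V$.

Consider a pattern $J\subseteq D^{L-1}$ that fits $f|V$. Let $i$ be least with $J\subseteq D^i$. Then
$$K_J=J^+\cup f|\overline V$$
belongs to $\mathcal K^i$, so it belongs to a selected neighborhood, given by some $F,K,l,e$. We have $F\subseteq J^+\subseteq K_J\subseteq K$. By Lemma 5.8(b), $J^+$ locks $(l,e)$ on $K_J$.

*Case 1: No old pledge with label $l$ covers $J$.* Add the pledge $(t+1,J,\varphi_e|V)$, with label $l$ and program $e$.

*Case 2: An old pledge $(u,J_0,p)$ with label $l$ covers $J$.* Then
$$J_0^+\subseteq K_J\subseteq J_0^+\cup\beta^*|\overline{V_u}.$$
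By (C2) and Lemma 5.8(b), the program of the old pledge is $e_l(K_J)=e$. Add nothing.

In both cases, $J$ is covered by a pledge whose function $\varphi_e|V$ lies in $D^{i+1}$ and has at most $b$ errors for $f|V$. Condition (C3) holds by construction, and implies that no pattern is covered by more than $n$ pledges. So we have an $L$-deep position.

Outside $V$, the functions computed by the new programs are included in $f|\overline V=U|\overline V$. Hence they add nothing to $\beta^*$, and $\beta^*|\overline V=f|\overline V$. This gives (C1) and (C2). By the choice of $V$, the position escapes all earlier replies. The claim follows. □

### 5.3. Bounding the Game.

We first bound the number of positions that Adversary needs. It is essential that this bound not depend on $L$. We use the sunflower lemma of Erdős and Rado [7] in the following form: among more than $(w+1)!\,r^w$ distinct sets of size at most $w$, there are $r+1$ whose pairwise intersections all equal one set, their *core*.

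**Lemma 5.9.** *There is a number $s_0$, computable from $m,c,d$, such that every finite winning tree for Adversary has a winning subtree with at most $s_0$ nodes.*

*Proof.* We prune from the leaves toward the root. At each node, we preserve the set of sequences of earlier replies against which Adversary can win through that node.

Let $P$ have length $t\le m$, and suppose that the subtrees at its children have at most $s$ nodes each. A *plan* is a set consisting of a child of $P$ and some of that child's descendants, with which Adversary could finish the game if he had to escape only the replies made after round $t$. Given $q_1,\dots,q_t$, he can win from here just in case all nodes of some plan escape $q_1,\dots,q_t$. It suffices to retain a bounded number of plans for which this remains true.

List each plan as $Q_1,\dots,Q_s$, allowing repetitions. Let $Z_i$ be the set of pairs of the last candidate of $Q_i$ that have arguments in $V_t$ and lie outside $\gamma$. By Lemma 5.4, $\mathrm{card}(Z_i)\le2c$.

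For $v\le t$, put $Z_{iv}=Z_i|V_v$ and $E_v=V_v-\mathrm{domain}(q_v\cap\gamma)$. The number of errors of $\tilde q_v$ for the last candidate of $Q_i$ is
$$\varepsilon_{iv}+\mathrm{card}(E_v)+\mathrm{card}(Z_{iv})-\mathrm{card}(E_v\cap\mathrm{domain}(Z_{iv}))-\mathrm{card}(q_v\cap Z_{iv}). \tag{5.1}$$
Here $\varepsilon_{iv}$ counts the errors outside $V_v$, and does not depend on the replies.

The *type* of a plan is the array of numbers $\min(\varepsilon_{iv},d+1)$ and $\mathrm{card}(Z_{iv})$. Its *trace* is the set of all $(i,x)$ and $(i,x,y)$ with $(x,y)\in Z_i$. There are boundedly many types, and a trace has at most $4cs$ elements. By (5.1), one plan of each type and trace is enough.

Put $r=2sm(d+2c)$. Suppose that the traces of $r+2$ plans of the same type form a sunflower. We show that any one of them, $W$, can be discarded.

Suppose that all nodes of $W$ escape $q_1,\dots,q_t$. If $\mathrm{card}(E_v)>d+2c$, every node of every plan escapes $q_v$. For each remaining $v$, mark the elements $(i,x)$ and, where defined, $(i,x,q_v(x))$, for $i\le s$ and $x\in E_v$. At most $r$ elements are marked. Some other plan $W_1$ of the sunflower therefore has no marked element in its trace outside the core.

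For these $v$, the two subtracted terms in (5.1) count marked elements only. They are thus no larger for $W_1$ than for $W$. The types agree, so all nodes of $W_1$ escape $q_1,\dots,q_t$.

Repeated discarding leaves a computably bounded number of plans. Keep only the children to which they belong. Induction over the $m+1$ levels gives $s_0$. □

*Proof of Theorem 5.5, (2)⇒(3).* Let $L=2cs_0+1$, and take a winning tree for the $L$-deep game with at most $s_0$ nodes. Let $Z$ be the union of the sets $h_t-\gamma$ over all its nodes. Then $\mathrm{card}(Z)<L$.

Let $\Omega$ consist of the arguments of $Z$ and the following further arguments. For each node, of length $t$ say, and each $v<t$, take $d+1$ arguments outside $V_v$ at which $\tilde q_v$ errs for $h_t$, or all of them if there are fewer. These do not depend on $q_v$. The size of $\Omega$ is computably bounded. Outside $\Omega$, every candidate of a node agrees with that node's $\gamma$.

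At a node $Q$ of length $t$, define
$$S^\circ=(S\cap(Z\cup\gamma))|\Omega,\qquad \widehat K=K\cup\gamma|(V_t-\Omega).$$
We build a closed position $Q^\circ$, working from the root downward. It has windows $V_u\cap\Omega$, candidates $h_u^\circ=h_u|\Omega$, background $\beta^\circ$ and data $I^\circ$. These satisfy items 1–3 of Definition 5.1.

Each pledge of $Q^\circ$ will be a *copy* of a pledge of $Q$ with the same or an earlier date. If the original has function $p$, the copy has function $p^\circ$. The copies made at earlier nodes are inherited, with their functions extended by this rule.

Let $D^0,\dots,D^L$ witness that $Q$ is $L$-deep. Since $\mathrm{card}(Z)<L$ and $\gamma\subseteq D^0$, there is an $i<L$ with
$$(D^i)^\circ=(D^{i+1})^\circ.$$
Call this set $E$. For each pattern $K\subseteq E$ that fits $h_t^\circ$, the pattern $\widehat K$ lies in $D^i$ and fits $h_t$. Choose a pledge of $Q$ that covers $\widehat K$ and whose function $p\subseteq D^{i+1}$ has at most $b$ errors for $h_t$. Unless an inherited copy of this pledge already covers $K$, add the copy $(t,K,p^\circ)$.

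We check three properties.

*$Q^\circ$ is a position.* Whenever a copy covers $K$, its original covers $\widehat K$. This is true when the copy is made, and remains true later because $\gamma=\beta$ outside $V_1$. Two copies of one original cannot cover a common pattern. If their dates were equal, their patterns would be equal. If not, the later one would not have been added. So at most $n$ copies cover any pattern.

*$Q^\circ$ is closed.* All its pairs occur in $\mathrm{pool}(Q)$, because a pattern covered by a pledge of $Q$ lies in that pool. The same holds at the parent of $Q$. Thus the inherited pledges, the data, the background and the candidates all lie in $(D^0)^\circ\subseteq E$. The new pledges lie in $E$ by the choice of $i$. Hence $\mathrm{pool}(Q^\circ)\subseteq E$. Every pattern in $E$ that fits $h_t^\circ$ is covered by a copy with $\mathrm{card}(h_t^\circ-p^\circ)\le\mathrm{card}(h_t-p)\le b$.

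*The new tree wins.* Given a reply $q$ to $Q^\circ$, Adversary follows his old strategy against the reply $\widehat q$ to $Q$. Consider a later candidate that escapes $\widehat q$. Within $V_t$, all errors of $\widehat q$ for this candidate lie in $\Omega$ and are errors of $q$. Outside $V_t$, the set $\Omega$ retains either all errors of the old continuation or at least $d+1$ of them. They remain errors, since the new continuation is included in the old one. So the corresponding new position escapes $q$.

The new tree uses at most $\mathrm{card}(\Omega)$ arguments and at most $\mathrm{card}(Z)+s_0\,\mathrm{card}(\Omega)$ values. Renaming them gives the required bound $s^*$. □

### 5.4. When Simulation Is Impossible.

We turn a winning strategy into a diagonalization. The construction adapts the movable anomaly markers of Case and Smith [4] and the queue of machines used by Smith [17].

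*Proof of Theorem 5.5, (4)⇒(1).* Fix a finite winning strategy for the closed game. For each index $e$ of an $m$-tuple of learning machines with $k'$ streams, we define a recursive function $f_e$ on which that team fails. We then show that the class of all these $f_e$ is in $\mathbf{Team}_nA\mathbf{Ex}^b$.

On odd arguments, $f_e$ has value $e$. Even arguments are called *cells*. At any time, a cell is unused, assigned to an argument of the game, or *retired*. A retired cell has a permanent value of the form $\langle y,0\rangle$.

The construction is effective in $e$. It maintains a finite input $\sigma$ for the team, and a complete play $P_1,q_1,\dots,q_m,P_{m+1}$ that follows the strategy. Rounds of the play may be canceled and opened again. When round $u$ is opened at stage $z$, we set $z_u=z$, save $\sigma^u=\sigma$, and assign distinct unused cells $\bar x$ to the arguments $x\in V_u-V_{u-1}$, where $V_0=\emptyset$.

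The *code* of a pair $(x,y)$ in the current pool is
$$\begin{cases}(\bar x,\langle y,0\rangle),&\text{if }(x,y)\in\mathrm{pool}(P_1)\cup\beta;\\ (\bar x,\langle y,z_u\rangle),&\text{otherwise, where $u$ is least with }(x,y)\in\mathrm{pool}(P_u).\end{cases}$$
Codes of pairs in $\mathrm{pool}(P_u)$ depend only on the first $u$ rounds. All pairs of the data $I$ fall under the first clause.

Replies are read from the team. Rank its machines by the time of their last mind change along $\sigma$, earliest first, using time $0$ if there is none and breaking ties by index. Just before opening round $v+1$ at stage $z$, let $\mathbf M^v$ be the $v$th machine in this ranking, and let $r_v=\mathbf M^v(\sigma)$. The reply $q_v$ consists of the pairs in $\mathrm{pool}(P_v)$ whose codes $r_v$ computes within $z$ steps.

At stage 1, let $\sigma$ be empty and open all rounds in order.

**Begin Stage $z>1$**

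1. Retire the least unused cell with value $\langle0,0\rangle$.

2. Properly extend $\sigma$ so that its $i$th component contains the pairs $(x,e)$ for odd $x\le z$, the retired cells with their values, and the codes of the pairs in $I_i$. Use no other pairs.

3. Find the least $v\le m$ for which one of the following holds. If there is none, end the stage.

   (a) $\mathbf M^v$ has changed its mind between $\sigma^{v+1}$ and $\sigma$.

   (b) For some $x\in V_v$, program $r_v$ halts on $\bar x$ within $z$ steps, but not within $z_{v+1}$ steps.

   (c) Within $z$ steps, $r_v$ gives wrong values at no more than $d$ retired cells. Moreover, for some $w>v$ and $x\in V_w-V_{w-1}$, it halts on $\bar x$ within $z$ steps, and the resulting pair is not the code of a pair in $\tilde q_v$.

4. Retire the cells assigned in rounds $v+1,\dots,m+1$. The cell of an argument $x'$ receives $\langle\beta(x'),0\rangle$, or $\langle0,0\rangle$ if $\beta(x')$ is undefined.

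   If only (c) holds, fix its witnesses $w,x$ and make two changes. Cut $\sigma$ back to $\sigma^w$. Also, if the value intended for $\bar x$ equals $\varphi_{r_v}(\bar x)$, give $\bar x$ a different value of the form $\langle y,0\rangle$.

5. Cancel rounds $v+1,\dots,m+1$, and open them again in order.

**End Stage $z$**

We say that $v$ *acts* at this stage, through the first of (a), (b), (c) that holds. The construction has the following properties.

(i) Always $\sigma^1\subseteq\dots\subseteq\sigma^{m+1}\subseteq\sigma$, and $\sigma$ contains only pairs of the three kinds listed in step 2. Indeed, retirement agrees with the data except possibly at $\bar x$, and $\sigma^w$ contains no pair with argument $\bar x$.

(ii) If step 4 changes the value intended for $\bar x$, then no pledge dated at most $v$ is defined at $x$. Otherwise $(x,\beta(x))$ would belong to $\tilde q_v$, and $r_v$ would have computed its code.

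(iii) As long as $\mathbf M^1,\dots,\mathbf M^v$ have not changed their minds since they were selected, they occupy the first $v$ places of the ranking. In particular, an action of $v$ through (b) or (c) leaves $\mathbf M^v$ and $r_v$ unchanged.

Let $t$ be the largest number such that round $t$ is opened only finitely often. The final versions of rounds $1,\dots,t$ are called *permanent*. Every cell is eventually retired or assigned in a permanent round. Let $f_e$ take the retirement values on retired cells, and consist of the codes of $h_t$ on the remaining cells. There are only finitely many of the latter, so $f_e$ is recursive.

*The team with index $e$ fails on $f_e$.*

*Case 1: $t=m+1$.* There are finitely many actions. Let $T$ be the limit of $\sigma$.

*Case 2: $t\le m$.* Eventually no $v<t$ acts, while $t$ acts infinitely often. For fixed $r_t$, it can act only finitely often through (b). It can act at most $d+1$ times through (c), since each such action makes $r_t$ wrong at a new retired cell. By (iii), it therefore acts infinitely often through (a).

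The successive values of $\sigma^{t+1}$ eventually form a chain. Let $T$ be their union. Each late action of $t$ through (a) makes the entire current $\sigma$ an initial segment of $T$. At most $t-1$ machines converge on $T$. Otherwise, on all long segments of $T$, the first $t$ places would be held by machines that never again change their minds, and these actions would stop.

In both cases, the machines that converge along $T$ are exactly $\mathbf M^1,\dots,\mathbf M^{t-1}$, with limits $r_1,\dots,r_{t-1}$. By (i), the content of $T_i$ agrees with $f_e$ outside the cells of permanent rounds. On those cells, it consists of the codes of $I_i|V_t$. Thus $T$ fits $f_e$ in the model $B$.

Fix $v<t$. If $r_v$ gives wrong values at $d+1$ retired cells, it has too many errors. Otherwise, we claim that $r_v$ computes the code of $(x,h_t(x))$ only if that pair belongs to $\tilde q_v$.

For $x\notin V_v$, this holds because (c) eventually never applies to $v$. For $x\in V_v$, the failure of (b) shows that the computation halts within $z_{v+1}$ steps, and so its output is below $z_{v+1}$. A pair with argument in $V_v$ that is outside $\mathrm{pool}(P_v)$ has a code with value at least $z_{v+1}$. So the pair lies in $\mathrm{pool}(P_v)$, and hence in $q_v$. This proves the claim.

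Since $P_t$ escapes $q_v$, program $r_v$ has more than $d$ errors. Thus the team fails.

*A team of $n$ learns all the $f_e$ in the model $A$.*

To a pledge made in a permanent round $u$, associate the following program. On odd inputs, output $e$. On a cell, follow the construction from the end of stage $z_u$ until either the cell is retired, or it is assigned to an argument $x$ at which the pledge's function $p$ in the current play is defined. In the first case, output the retirement value. In the second, output the value in the code of $(x,p(x))$.

If the second case occurs at a cell that is later retired, then $p(x)=\beta(x)$, and by (ii) the output equals the retirement value. Hence the program is correct on all retired cells. On the cells of permanent rounds, it computes the codes of $p|V_t$. Its number of errors for $f_e$ is therefore $\mathrm{card}(h_t-p)$.

Now let $T$ be any $k$-tuple of texts that fits $f_e$ in the model $A$. We apply Lemma 5.7. First recover $e$. It is the only value that occurs at more than $a$ odd arguments in each of at least $j$ texts.

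Call a pair *tagged* if its argument is even and its value is $\langle y,z\rangle$ with $z>0$. Let $s$ bound the sizes of the windows in the strategy. A text with more than $s+a$ tagged pairs is not good, and we treat it as empty. Using $T'$, detect these texts and list all tagged pairs in the others.

For each listed pair, run the construction through its stage $z$. Check whether it is the code of a pair that first enters the pool in a round opened at that stage, and ask the oracle whether that round is ever canceled. Let $u_0$ be the largest permanent round found in this way, or $1$ if there is none.

Let $K$ be the pattern whose $i$th component consists of the pairs in $\mathrm{pool}(P_t)$ whose codes occur in $T_i$. The procedure knows neither $t$ nor all of $K$. However:

- If $u<u_0$, then $K$ contains a pair outside $\mathrm{pool}(P_u)\cup\beta$. So no pledge dated $u$ covers $K$.
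- If $u_0\le u\le t$, then $K|V_u\subseteq\mathrm{pool}(P_u)$ and $K|\overline{V_u}\subseteq\beta$. So $K|V_u$ can be computed from $T'$ and the first $u$ permanent rounds, and a pledge $(u,J,p)$ covers $K$ exactly when $J=K|V_u$.

The procedure searches with its oracle for the permanent rounds $u_0,u_0+1,\dots$ in order. It prints the program of each pledge that covers $K$. At most $n$ programs are printed. Finally, $K$ fits $h_t$ and $P_t$ is closed, so one of these programs has at most $b$ errors for $f_e$. □

This completes the proof of Theorem 5.5.

### 5.5. The Size of the Simulating Team.

When $d\ge2b$, both the replies and the pledges can be eliminated.

**Definition 5.10.** A *scenario* is a position without pledges. In a scenario of length $s$, a pattern $K$ on $V_s$ *engages* round $t$ if $K|V_t$ fits $h_t$ and
$$K\subseteq\beta\cup I_1\cup\dots\cup I_{k'}\cup h_1\cup\dots\cup h_t.$$

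**Definition 5.11.** The *packing number* $\nu_n(A,B)$ is the supremum, possibly infinite, of the lengths of scenarios in which no pattern engages more than $n$ rounds.

**Theorem 5.12.** *If $m<\nu_n(A,B)$, then* (I) *fails for all $b,d\in N$. If $m\ge\nu_n(A,B)$ and $d\ge2b$, then* (I) *holds.*

*Proof.* Suppose that $m<\nu_n(A,B)$. By truncation, there is a scenario of length $m+1$ in which no pattern engages more than $n$ rounds. In each round after the first, add $d+1$ new arguments. At these arguments, give the value $0$ to the background, to all components of the data, and to the candidates from that round on. This does not increase the largest number of rounds engaged by a pattern.

Adversary plays this scenario regardless of the replies. In round $t$, he pledges $(t,J,h_t)$ for each pattern $J$ in the current pool that fits $h_t$. He leaves these functions undefined outside $V_t$. A pattern covered by a pledge dated $t$ engages round $t$, and only one pledge of that date covers it. So his moves are closed positions. Each continuation is undefined on at least $d+1$ arguments of the next window. Thus Adversary wins, and (I) fails by Theorem 5.5.

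Conversely, suppose that $d\ge2b$ and (I) fails. Let Learner always reply $q_t=h_t$ against a winning strategy in the closed game. Dropping the pledges from the final position gives a scenario of length $m+1$.

If $K$ engages round $t$, then $K|V_t\subseteq\mathrm{pool}(P_t)$ and $K|\overline{V_t}\subseteq\beta$. Since $P_t$ is closed, some pledge dated at most $t$ covers $K$ and has at most $b$ errors for $h_t$. If the same pledge, with function $p$, served in this way for two rounds $v<t$, then
$$\mathrm{card}(h_t-\tilde q_v)\le\mathrm{card}(h_v-p)+\mathrm{card}(h_t-p)\le2b\le d.$$
This contradicts the escape condition. Hence $K$ engages at most $n$ rounds, and $\nu_n(A,B)\ge m+1$. □

The next theorem gives the exact cost of passing from one source to many. The cost is the same for all three kinds of inaccuracy.

**Theorem 5.13.** *Let $X\in\{\mathbf N,\mathbf{In},\mathbf{Im}\}$, $k/2<j\le k$, $d\ge2b$ and $a\ge2^{n+2}$. Then*
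$$\mathbf{Team}_nX^a\mathbf{Ex}^b\subseteq\mathbf{Team}_m\mathbf{Mul}^j_kX^a\mathbf{Ex}^d\iff m\ge\lfloor nk/j\rfloor.$$
*The implication from right to left holds for every $a\in N$.*

The example in Section 5.1 shows that the hypothesis $d\ge2b$ cannot simply be dropped from the last assertion. Before the proof we note a consequence, whose case $n=1$ recovers [2, Theorem 5.2] for finite $a$.

**Corollary 5.14.** *Fix $X$, $n$ and $k/2<j\le k$. The equality*
$$\mathbf{Team}_nX^a\mathbf{Ex}^0=\mathbf{Team}_n\mathbf{Mul}^j_kX^a\mathbf{Ex}^0$$
*holds for every $a\in N$ if and only if $j/k>n/(n+1)$.*

*Proof.* The right side is included in the left by copying a single text $k$ times. For the other inclusion, note that $\lfloor nk/j\rfloor\le n$ exactly when $j/k>n/(n+1)$. □

*Proof of Theorem 5.13.* By Theorem 5.12, it suffices to compute the packing number. Patterns are now single sets.

In a scenario of length $s$, the set $I_i$ engages every round $t$ for which $I_i|V_t$ is good for $h_t$. Each round has at least $j$ such indices $i$. If no pattern engages more than $n$ rounds, then $js\le nk$. This is the upper bound.

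For the lower bound, put $s=\lfloor nk/j\rfloor$. If $n=1$, then $s=1$ and any scenario of length one will do. Let $n\ge2$. Repeat the list $1,\dots,s$ cyclically, and divide its first $nk$ terms into consecutive blocks $E_1,\dots,E_k$ of length $n$. Since $s\ge n$, each block is an $n$-element set. Since $js\le nk$, each round belongs to at least $j$ blocks.

We construct candidates such that no pattern engages $n+1$ rounds, but every $n$-element set $E$ of rounds has a set $S_E$ with $S_E|V_t$ good for $h_t$ for all $t\in E$. The data are then $I_i=S_{E_i}$. In the first two cases all windows are equal.

*Case 1: Noisy texts.* Let $r=\lfloor a/(n-1)\rfloor$. Since $a\ge n^2$, we have $(n-1)r\le a<nr$. Let $h_t$ be constantly $t$ on $r$ arguments. The union of $n$ candidates has $(n-1)r$ spurious pairs for each of them. A set that includes $n+1$ candidates has at least $nr$.

*Case 2: Incomplete texts.* Let $r=\lfloor a/n\rfloor$, so that $nr\le a<(n+1)r$. Take $s$ disjoint sets of $r$ arguments, and let $h_t$ be the characteristic function of the $t$th set on their union. The intersection of $n$ candidates omits $nr$ pairs of each. The intersection of $n+1$ omits $(n+1)r$.

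*Case 3: Imperfect texts.* Here we use growing windows. Choose an integer $\rho$ of the same parity as $a$ with
$$\frac a{2^{n+1}-1}<\rho\le\frac a{2^n-1}.$$
This interval has length greater than $2$. Put $R=(a+\rho)/2$. Then
$$a=2R-\rho,\qquad 2^{n-1}\rho\le R<2^n\rho.$$

Take disjoint sets $W_1,\dots,W_s$ of $R$ arguments, and put $V_t=W_1\cup\dots\cup W_t$. Let $h_t$ be $1$ on $W_t$ and $0$ on the rest of $V_t$. Let $\beta$ be $0$ on $V_s-V_1$.

For $E=\{t_1<\dots<t_n\}$, obtain $S_E$ from the zero function on $V_s$ by deleting $2^{i-1}\rho$ pairs on $W_{t_i}$, for each $i$. The symmetric difference of $S_E|V_{t_i}$ and $h_{t_i}$ has size
$$(2^{i-1}-1)\rho+(2R-2^{i-1}\rho)=a.$$

Suppose that $K$ engages rounds $t_1<\dots<t_{n+1}$. Let $y_i$ be the size of the symmetric difference between $K|W_{t_i}$ and the zero function on $W_{t_i}$. Goodness in round $t_i$ gives
$$y_1+\dots+y_{i-1}+(2R-y_i)\le a.$$
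Thus $y_i\ge\rho+y_1+\dots+y_{i-1}$, and so $y_1+\dots+y_n\ge(2^n-1)\rho$.

Since $K$ engages round $t_1$, it has no value $1$ on $W_{t_{n+1}}$. Hence $K|V_{t_{n+1}}$ differs from $h_{t_{n+1}}$ in at least $(2^n-1)\rho+R>a$ pairs. This is a contradiction. □

One might hope for an equally simple formula for all parameters. The last result shows what such a formula would have to decide. Recall that a Hadamard matrix is a square matrix with entries $\pm1$ and pairwise orthogonal rows. The proof uses the standard counting argument for the Plotkin bound and its equality case (see [12]).

**Theorem 5.15.** *Let $r\ge1$. Then $\mathbf N^{2r-1}\mathbf{Ex}^0\not\subseteq\mathbf{Team}_{4r-1}\mathbf N^{4r-1}\mathbf{Ex}^0$ if and only if there is a Hadamard matrix of order $4r$.*

*Proof.* In a scenario for $A=\mathbf N^a$ and $B=\mathbf N^c$, the single set $I$ includes every candidate and equals $\beta$ outside $V_1$. So candidates can differ only on $V_1$. Two rounds are engaged by a common pattern exactly when their candidates differ at no more than $a$ arguments. If the candidates take $w_x$ values at $x$, then $\sum_x(w_x-1)\le c$. Conversely, any list of functions on a common finite domain that satisfies this inequality gives a scenario, with their union as its data.

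By Theorem 5.12, the stated noninclusion is therefore equivalent to the existence of $s=4r$ words with pairwise Hamming distance at least $2r$ and $\sum_x(w_x-1)\le4r-1$. Counting disagreements over ordered pairs of words gives
$$s(s-1)\,2r\ \le\ s^2\sum_x\Bigl(1-\frac1{w_x}\Bigr)\ \le\ \frac{s^2}2\sum_x(w_x-1)\ \le\ \frac{s^2(4r-1)}2.$$
The two ends are equal. Hence there are exactly $4r-1$ nonconstant coordinates, all of them binary, and every distance is $2r$. Writing these coordinates as $\pm1$ and adding a constant column gives a Hadamard matrix.

Conversely, normalize a Hadamard matrix of order $4r$ to have a constant column, and delete that column. Its rows are the required words. □

## 6. Conclusion.

For finite bounds on inaccuracies and errors, every comparison between the criteria of Baliga, Jain and Sharma, and between their extensions to teams, is decided by a finite game. This covers noisy, incomplete and imperfect data, and comparisons across these kinds.

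When the error allowance is at least doubled, the least size of a simulating team is a packing number. For large inaccuracy bounds, using $k$ sources of which $j$ are acceptable turns a team of $n$ into a team of $\lfloor nk/j\rfloor$. The majority threshold for individuals is thus the first of the thresholds $1/2,2/3,3/4,\dots$ for teams.

The bound obtained from the sunflower lemma is very large, and we have not determined the complexity of the inclusion problem. We have also not treated the unbounded parameter $*$, models in which at most half of the sources are acceptable, behaviorally correct identification, or languages.
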